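\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Separating Adversarial from Stochastic Linear Bandits\\ with Coded Low-Rank Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether an oblivious adversary can force substantially more regret than a stochastic environment in linear bandits on the same action set. On the standard action sets it cannot: i.i.d.\ reward vectors already give the optimal adversarial lower bound, up to logarithmic factors. We show that this fails in general. We construct a compact convex action set in $\R^d$ whose minimax regret is $\widetilde\Theta(d^{3/4}\sqrt T)$ in the stochastic model and $\widetilde\Theta(d^{7/8}\sqrt T)$ against an oblivious adversary, for every horizon $T\ge d^3$. The set is the convex hull of many low-rank clusters indexed by a random code. For stochastic rewards we propose the Sentinel-then-Commit (STC) algorithm, which estimates the optimal value of every cluster and then learns the best arm of only one. An oblivious adversary can instead make the learner start over in a new cluster polynomially many times, while one fixed arm stays good throughout.
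\end{abstract}

\section{Introduction}
In a linear bandit, a learner repeatedly chooses a point of an action set $\cX\subset\R^d$ and sees only the reward of that point. The model has two classical versions. In the stochastic version, used for example in recommendation \citep{li2010}, the mean reward is a fixed linear function. In the adversarial version, used for example in routing \citep{awerbuch2004}, the linear function may change arbitrarily between rounds. In the worst case over action sets, both have minimax regret $\widetilde\Theta(d\sqrt T)$ \citep{dani2007,dani2008,bubeck2012}.

For a given action set the minimax regret can be much smaller, and determining it is a long-standing problem \citep{shamir2015,lattimore2020}. The known adversarial lower bounds share one feature. On the simplex, the hypercube, $\ell_p$ balls and several combinatorial sets, they are proved with reward vectors drawn i.i.d.\ from a hidden distribution, and they are tight up to logarithmic factors \citep{auer2002,shamir2015,cohen2017,bubeck2018}. General theory points the same way. \citet{foster2022} relate the price of adversarial rewards to the effect of convexifying the model class, and the class of linear rewards is already convex. This leaves a basic question.
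\begin{quote}
\emph{On every action set, is the minimax regret against an oblivious adversary at most a polylogarithmic factor larger than the stochastic minimax regret?}
\end{quote}

We show that the answer is no. To our knowledge, no polynomial gap in this direction was previously known. Our starting point is an idea that \citet{yang2026} use to save computation: divide the arms into low-rank clusters, work in exact low-dimensional coordinates, and choose between clusters through one number per cluster, its \emph{sentinel}. We use this structure to save regret. When rewards are stationary, accurate sentinels let the learner pay for learning one cluster only. When the clusters overlap according to a suitable code, an adversary can make the learner pay many times, without ever seeing its actions. Our contributions are the following.
\begin{itemize}
\item \textbf{A Polynomial Separation.} We give an action set with stochastic minimax regret $\widetilde\Theta(d^{3/4}\sqrt T)$ and oblivious adversarial minimax regret $\widetilde\Theta(d^{7/8}\sqrt T)$. The stochastic rate holds both for additive noise and for i.i.d.\ reward vectors. The adversarial lower bound uses bounded reward vectors fixed before the game, observed without noise.

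\item \textbf{Sentinels for Overlapping Clusters.} We estimate the optimal values of a very large family of clusters at once, using only nearly optimal arms. The estimates are polynomially more accurate than the uniform confidence width obtained from the same number of pulls.
\end{itemize}

\section{Related Work}
\textbf{Stochastic and Adversarial Linear Bandits.}
Optimism gives regret $\widetilde O(d\sqrt T)$ in the stochastic model \citep{dani2008,abbasi2011}, and phased elimination gives $\widetilde O(\sqrt{dT\log N})$ for $N$ arms \citep[Chapter 22]{lattimore2020}. The same two rates hold against oblivious adversaries \citep{bubeck2012} and adaptive ones \citep{zimmert2022}. \citet{shamir2015} showed that the rate is very sensitive to the shape of the action set, using i.i.d.\ adversaries throughout. A gap in the direction opposite to ours is well known. On the Euclidean ball, additive noise forces regret of order $d\sqrt T$, while the adversarial rate is $\widetilde O(\sqrt{dT})$, because bounded reward vectors cannot simulate additive noise on that set \citep[Chapter 29]{lattimore2020}. \citet{ezer2026} study the i.i.d.\ model, which is a special case of both, under the name of parameter noise. Our action set has a constant coordinate, so this noise effect does not arise. Oblivious adversaries are known to be harder than stochastic rewards once switching costs are added \citep{dekel2014}. Our model has no such cost, but the cost of learning a new cluster plays a similar role.

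\textbf{Clusters and Value Estimation.}
\citet{yang2026a,yang2026} run exact ridge regression in each of $K$ clusters of rank at most $l$. Their sentinel is the largest upper confidence bound in the cluster, and their regret is $\widetilde O(l\sqrt{KT})$. That an optimal value can be easier to estimate than an optimal action was shown for contextual bandits by \citet{kong2020}. The work closest to our upper bound is that of \citet{maiti2026}. They separate adaptive from non-adaptive sampling in best-arm identification on a union of balls in distinct subspaces. They estimate the norm of the parameter on each ball from repeated measurements in random directions, and then solve one ball. We borrow both this plan and the use of random directions. Our lower bound follows a pattern from agnostic online learning, in which the horizon is cut into windows and each window reveals one more piece of the comparator \citep{bendavid2009}.

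\section{Problem Setting}
\subsection{Notation and Standard Facts}
We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_l$ for the unit ball of $\R^l$, and $\|\cdot\|_F,\|\cdot\|_{\op}$ for the Frobenius and operator norms. Matrices carry the Frobenius inner product. We set $\Lambda=\ln T$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\widetilde O,\widetilde\Theta$ hide powers of $\Lambda$. A variable $\xi$ is $\tau$-sub-Gaussian if $\E e^{\lambda\xi}\le e^{\lambda^2\tau^2/2}$ for all $\lambda$. In that case $\Pr(|\xi|>\tau\sqrt{2u})\le2e^{-u}$.

We use four standard facts. The first is the Kiefer--Wolfowitz theorem \citep[Theorem 21.1]{lattimore2020}. For the others see \citet{boucheron2013} and \citet{vershynin2018}.
\begin{itemize}
\item[(F1)] If a compact set $V$ spans $\R^D$, there is a distribution $\pi$ on at most $D^2$ points of $V$ such that $v^\top(\sum_w\pi(w)ww^\top)^{-1}v\le D$ for all $v\in V$.
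\item[(F2)] The unit ball of a $p$-dimensional normed space contains an $\varepsilon$-net of size at most $(1+2/\varepsilon)^p$. The largest absolute value of a linear functional on the ball is at most twice its largest absolute value on a $\frac12$-net.
\item[(F3)] Let $g$ have i.i.d.\ $N(0,\sigma^2)$ entries and let $F$ be $1$-Lipschitz. Then $\mathrm{Var}\,F(g)\le\sigma^2$, and each tail of $F(g)-\E F(g)$ beyond $u$ has probability at most $e^{-u^2/(2\sigma^2)}$. If $g\in\R^p$ with $p\ge2$, then $\frac34\sigma\sqrt p\le\E\|g\|\le\sigma\sqrt p$. If $g\in\R^{l\times n}$, then $\E\|g\|_{\op}\le\sigma(\sqrt l+\sqrt n)$.
\item[(F4)] Let $P$ project onto a uniformly random $h$-dimensional subspace of $\R^q$. For fixed $\psi$ and $\varepsilon>0$, we have $\big|\sqrt{q/h}\,\|P\psi\|-\|\psi\|\big|\le\varepsilon\|\psi\|$ with probability at least $1-2e^{-c\varepsilon^2h}$.
\end{itemize}

\subsection{Stochastic and Adversarial Linear Bandits}
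The learner knows a compact set $\cX\subset\R^d$ and the horizon $T$, and may randomize. In round $t$ it plays $x_t\in\cX$ and observes a reward $y_t$. A vector $\theta$ is \emph{admissible} if $|\ip{\theta}{x}|\le1$ for all $x\in\cX$. We compare the following models.

\begin{assumption}[Stochastic model]\label{ass:sto}
There is an admissible $\theta$ with $y_t=\ip{\theta}{x_t}+\eta_t$. The noise $\eta_t$ is $1$-sub-Gaussian given $x_t$ and the past, including the learner's random draws.
\end{assumption}

\begin{assumption}[Oblivious adversarial model]\label{ass:adv}
There are admissible $\theta_1,\dots,\theta_T$, fixed before the game, with $y_t=\ip{\theta_t}{x_t}$.
\end{assumption}

With $\theta_t=\theta$ in the stochastic model, the regret in both models is
\[
\mathrm{Regret}(T)=\max_{x\in\cX}\ \E\sum_{t=1}^T\ip{\theta_t}{x-x_t}.
\]
Let $R^{\rm sto}_T(\cX)$ and $R^{\rm adv}_T(\cX)$ be its minimax values. Let $R^{\rm iid}_T(\cX)$ be the minimax value when the vectors in Assumption~\ref{ass:adv} are drawn i.i.d.\ from an unknown distribution on admissible vectors. Clearly $R^{\rm iid}_T\le R^{\rm adv}_T$. A reward in $[-1,1]$ is $1$-sub-Gaussian about its mean, so also $R^{\rm iid}_T\le R^{\rm sto}_T$.

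\subsection{Coded Low-Rank Clusters}
Fix integers $l\ge n\ge n_0$, where $n_0$ is a sufficiently large absolute constant. Put
\[
\kappa=\lceil\log_2(40n)\rceil,\qquad m=\left\lfloor\frac{n}{10^5\kappa}\right\rfloor,\qquad b=m\kappa .
\]
A \emph{label} is a string $s\in\{0,1\}^b$, read as $m$ blocks $s^{(1)},\dots,s^{(m)}$ of $\kappa$ bits. We give each label a unit \emph{codeword} $u_s\in\R^n$, such that no matrix is large on many codewords.

\begin{lemma}\label{lem:code}
There are unit vectors $u_s\in\R^n$, $s\in\{0,1\}^b$, such that for every $Z\in\R^{l\times n}$, fewer than $n$ labels satisfy
\[
\|Zu_s\|>N(Z):=\frac{7}{\sqrt n}\left(\|Z\|_F+\sqrt b\,\|Z\|_{\op}\right).
\]
\end{lemma}
\begin{proof}
Draw $g_s\sim N(0,I_n/n)$ independently. For $G\in\R^{n\times n}$ let
\[
F(G)=\sup\{\|ZG\|_F:\ \|Z\|_{\op}\le1,\ \|Z\|_F\le\sqrt b\}.
\]
This function is $1$-Lipschitz, and $F(G)\le\sqrt b\,\|G\|_{\op}$. For a set $S$ of $n$ labels, let $G_S$ have columns $g_s$, $s\in S$. By (F3), $\E F(G_S)\le2\sqrt b$, and $F(G_S)>(2+\sqrt2)\sqrt b$ has probability at most $e^{-nb}$. Also $\Pr(\|g_s\|<1/2)\le e^{-n/32}$. Since $2^{nb}e^{-nb}+2^be^{-n/32}<1$, some outcome avoids all these events. Fix it and set $u_s=g_s/\|g_s\|$. By homogeneity, for every $Z$ and every such $S$,
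\[
\Big(\sum_{s\in S}\|Zu_s\|^2\Big)^{1/2}\le2\|ZG_S\|_F\le7\max\{\sqrt b\,\|Z\|_{\op},\|Z\|_F\}\le\sqrt n\,N(Z).
\]
So the $n$ norms in this sum cannot all exceed $N(Z)$.
\end{proof}

Fix such codewords. The arms, the clusters and the arm set are
\[
x(s,z)=\big(1,\ s,\ zu_s^\top\big)\in\R\times\R^b\times\R^{l\times n},\qquad
\cC_s=\{x(s,z):z\in\mathbb B_l\},\qquad \cA=\bigcup_s\cC_s .
\]
The dimension is $d=1+b+nl\le3nl$, and each cluster has rank $l+1$. A parameter $\theta=(\theta_0,w,M)$ gives the mean reward
\begin{equation}\label{eq:reward}
\ip{\theta}{x(s,z)}=\theta_0+\ip ws+\ip{z}{Mu_s}.
\end{equation}
Throughout, $\cX$ is either $\cA$ or its convex hull, and $T\ge d^3$. The two sets have the same admissible vectors and the same optimal values. Our upper bounds play only in $\cA$, and our lower bounds allow the whole convex hull.

\section{Algorithm}
This section treats the stochastic model. We first explain why earlier guarantees do not give a separation on $\cA$, and then describe STC.

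\subsection{Limitations of Existing Approaches}
\textbf{Phased elimination \citep{lattimore2020}.} A fine net of $\cA$ has $e^{\widetilde O(l)}$ points, so elimination guarantees regret $\widetilde O(\sqrt{dlT})=\widetilde O(l\sqrt{nT})$. This turns out to be exactly the adversarial rate.

\textbf{Optimistic sentinels \citep{yang2026}.} An upper confidence bound is accurate only after the cluster has been learned. The resulting guarantee pays for every cluster, and $\cA$ has $2^b$ of them.

\textbf{Separate norm estimation \citep{maiti2026}.} This approach avoids learning each cluster, but still spends samples on each one. It also pulls arms in random directions. Such arms can have a constant gap, which is harmless for pure exploration but costly for regret.

\subsection{Sentinel-then-Commit}
STC (Algorithm~\ref{alg:stc}) uses a fine accuracy $\Delta$ for cluster values and a coarse accuracy $\alpha$ for individual arms:
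\begin{equation}\label{eq:param}
\Delta=\frac{(nl)^{3/4}}{\sqrt T},\qquad \alpha=\Delta\sqrt{l/n},\qquad J=\lceil\log_2(1/\alpha)\rceil,\qquad \beta=\lceil n+3\Lambda\rceil .
\end{equation}
Since $T\ge d^3$, we have $T^{-1/2}\le\alpha<1$ and $1\le J\le\Lambda$. The algorithm halts after $T$ pulls, wherever it is. Stochastic regret only grows with time, so in the analysis we let it finish any unfinished step, with zero noise after round $T$. It has the following components.

\textbf{Optimal Design.} Let $V$ be compact with a $D$-dimensional span. Suppose that a query at $v\in V$ returns $\ip\phi v$ plus conditionally $1$-sub-Gaussian noise. The routine $\mathrm{Est}(V,\tau)$ takes $\pi$ from (F1), queries each $v$ exactly $\lceil D\pi(v)/\tau^2\rceil$ times, and returns the least-squares estimate $\hat\phi$ in the span. If $D=0$ it returns zero. It makes at most $D/\tau^2+D^2$ queries.

For $v\in V$, the error $\ip{\hat\phi-\phi}{v}$ is a linear combination of the noises. Its coefficients are fixed when the call starts, and by (F1) their squares sum to at most $\tau^2$. The error is therefore $\tau$-sub-Gaussian given the history before the call. For compact $\cG\subseteq\cA$ we define
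\[
\mathrm{Fit}(\cG,p,\varepsilon)=\mathrm{Est}\Big(\cG,\ \frac{\varepsilon}{5\sqrt{p+\Lambda}}\Big).
\]

\begin{lemma}\label{lem:fit}
Suppose that $\cG$ has rank at most $D$ and each $\cG\cap\cC_s$ has rank at most $p+1$, where $p\ge n$. Then $\mathrm{Fit}(\cG,p,\varepsilon)$ makes at most $25D(p+\Lambda)/\varepsilon^2+D^2$ pulls. With probability at least $1-T^{-3}$, its output satisfies $|\ip{\hat\theta-\theta}{x}|\le\varepsilon$ for all $x\in\cG$.
\end{lemma}
\begin{proof}
The count is immediate. The convex hull of $\pm(\cG\cap\cC_s)$ is the unit ball of a norm on its span. By convexity, the error is $\tau$-sub-Gaussian at each point of this ball, where $\tau=\varepsilon/(5\sqrt{p+\Lambda})$. Take a $\frac12$-net for each cluster that meets $\cG$. By (F2) and a union bound, with probability at least $1-T^{-3}$ the error on $\cG$ is at most
\[
2\tau\sqrt{2\ln(2\cdot2^b\,5^{p+1}T^3)}\le2\tau\sqrt{6(p+\Lambda)}\le\varepsilon.\qedhere
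\]
\end{proof}

\textbf{Elimination Warm-up.} Algorithm~\ref{alg:elim} is standard phased elimination. STC uses it twice: on all of $\cA$ down to accuracy $\alpha$, and later inside one cluster.

\begin{algorithm}[ht]
\caption{$\mathrm{Eliminate}(\cG_0,k)$}\label{alg:elim}
\begin{algorithmic}[1]
\FOR{$j=1,\dots,k$}
\STATE $\hat\theta_j\gets\mathrm{Fit}(\cG_{j-1},l,2^{-j})$
\STATE $\cG_j\gets\{x\in\cG_{j-1}:\ip{\hat\theta_j}{x}\ge\max_{x'\in\cG_{j-1}}\ip{\hat\theta_j}{x'}-2\cdot2^{-j}\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:elim}
Let $\cG_0$ have rank at most $D$, and measure gaps from a best arm $x^\circ$ of $\cG_0$. Suppose that every call to $\mathrm{Fit}$ meets the error bound of Lemma~\ref{lem:fit}. Then for each $j$ we have $x^\circ\in\cG_j$, all gaps in $\cG_j$ are at most $4\cdot2^{-j}$, and the gaps of the pulls in phases $1,\dots,j$ sum to at most $CDl\Lambda2^j+8D^2$.
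\end{lemma}
\begin{proof}
Gaps in $\cG_0$ are at most $2$. If $x^\circ\in\cG_{j-1}$, its estimate is within $2\cdot2^{-j}$ of the largest estimate, so it survives. Any survivor has an estimate at most $2\cdot 2^{-j}$ below that of $x^\circ$, and hence a gap of at most $4\cdot2^{-j}$. Phase $i$ makes at most $CDl\Lambda4^i+D^2$ pulls, each with gap at most $8\cdot2^{-i}$. Sum over $i\le j$.
\end{proof}

\textbf{Exact Basis Decomposition.} Run $\mathrm{Eliminate}(\cA,J)$ and write $\cG=\cG_J$. Let $\hat M_j$ be the matrix part of $\hat\theta_j$. Let $W\subseteq\R^l$ be the span of the columns of $\hat M_1,\dots,\hat M_J$, so $\dim W\le nJ$. Let $P_\perp$ project onto $W^\perp$.

The set $\cG$ is cut out of $\cA$ by thresholds on the functionals $\hat\theta_j$. By \eqref{eq:reward}, \emph{for $z\in\mathbb B_l$, whether $x(s,z)$ lies in $\cG$ depends only on $s$ and on the projection of $z$ onto $W$.} We can therefore explore in any direction of $W^\perp$ without leaving $\cG$. Define
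\[
\mathcal Z_s=\{z\in W\cap\mathbb B_l:x(s,z)\in\cG\},\qquad
\mathcal S=\{s:\mathcal Z_s\ne\emptyset\},\qquad
\cG^{\parallel}=\{x(s,z):s\in\mathcal S,\ z\in\mathcal Z_s\}.
\]
For $s\in\mathcal S$, let $z_s$ be a point of least norm in the compact set $\mathcal Z_s$, and put
\[
\gamma_s=\sqrt{1-\|z_s\|^2},\qquad \rho_s=\gamma_s\|P_\perp Mu_s\|,\qquad
\omega_s(z)=\frac{\sqrt{1-\|z\|^2}}{\gamma_s}\in[0,1]\quad(z\in\mathcal Z_s).
\]
If $\gamma_s=0$ we set $\omega_s=0$. Maximizing \eqref{eq:reward} over the component in $W^\perp$ gives the exact identity
\begin{equation}\label{eq:value}
\mathrm{val}(s):=\max_{x\in\cG\cap\cC_s}\ip\theta x=\max_{z\in\mathcal Z_s}\big\{\ip{\theta}{x(s,z)}+\omega_s(z)\rho_s\big\}.
\end{equation}
The first term involves only $\cG^\parallel$, whose clusters have rank at most $nJ+1$. All other directions enter through the single number $\rho_s$.

\textbf{Shared Norm Estimation.} Let $q=\dim W^\perp$. If $q=0$, set $\hat\rho_s=\rho_s=0$. Otherwise draw a uniformly random orthonormal basis $v_1,\dots,v_q$ of $W^\perp$. Both arms $x(s,z_s\pm\gamma_sv_i)$ lie in $\cG$. Half the difference of their observed rewards equals
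\[
\ip{M^\top v_i}{\gamma_su_s}
\]
plus conditionally $1$-sub-Gaussian noise. Two pulls thus simulate one query to the parameter $M^\top v_i$ on the set $V=\{\gamma_su_s:s\in\mathcal S\}\subset\R^n$. One design in $\R^n$ serves all clusters.

Let $H=\{\min(2^k\beta,q):k=0,1,\dots\}$, and note that $|H|\le\Lambda$. For each $h\in H$ we make two consecutive passes. In each pass, for $i=1,\dots,h$, we run $\mathrm{Est}(V,\Delta\sqrt{h/(q\beta)})$ for the parameter $M^\top v_i$. After scaling by $\sqrt{q/h}$, the two passes give estimates $\psi'_{s,h}$ and $\psi''_{s,h}$ of
\[
\psi_{s,h}=\sqrt{q/h}\,\big(\ip{v_i}{\gamma_sMu_s}\big)_{i\le h}\in\R^h .
\]
For a sufficiently large absolute constant $C_1$, define
\[
e_h(\rho)=C_1\Big(\rho^2\sqrt{\beta/h}\;\mathbf 1\{h<q\}+\Delta\rho+\Delta^2\big(1+\sqrt{h/\beta}\big)\Big).
\]
Let $\hat\rho_s$ be the least $\rho\ge0$ such that
\begin{equation}\label{eq:consistent}
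\big|\ip{\psi'_{s,h}}{\psi''_{s,h}}-\rho^2\big|\le e_h(\rho)\qquad\text{for all }h\in H,
\end{equation}
or zero if there is none.

\begin{lemma}\label{lem:norm}
This procedure makes at most $4\Lambda(d\beta/\Delta^2+d^2)$ pulls, all in $\cG$. With probability at least $1-8\Lambda T^{-3}$, we have $|\hat\rho_s-\rho_s|\le C\Delta$ for all $s\in\mathcal S$.
\end{lemma}
\begin{proof}
Level $h$ makes $2h$ calls. Each call uses at most $nq\beta/(h\Delta^2)+n^2$ queries of two pulls. Since $nq\le d$ and $hn^2\le d^2$, the count follows.

Condition on the history before the basis is drawn. Fix $s$ and $h$, and drop these subscripts. If $h=q$, then $\|\psi\|=\rho$. If $h<q$, then $h\ge\beta$, and (F4) gives $|\|\psi\|-\rho|\le C\rho\sqrt{\beta/h}$ with probability at least $1-2e^{-\beta}$. In both cases,
\[
\|\psi\|\le C\rho,\qquad\big|\|\psi\|^2-\rho^2\big|\le C\rho^2\sqrt{\beta/h}\;\mathbf 1\{h<q\}.
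\]
Write $\psi'=\psi+\xi'$ and $\psi''=\psi+\xi''$. Each coordinate of $\xi'$ and $\xi''$ is $(\Delta/\sqrt\beta)$-sub-Gaussian given the history before its call. The vector $\psi$ is determined before the first pass, and $\psi'$ before the second. So each of the following holds with probability at least $1-2e^{-\beta}$, the last by (F2):
\[
|\ip{\psi}{\xi'}|\le\sqrt2\,\Delta\|\psi\|,\qquad
|\ip{\psi'}{\xi''}|\le\sqrt2\,\Delta\|\psi'\|,\qquad
\|\xi'\|\le C\Delta\big(1+\sqrt{h/\beta}\big).
\]
Since $\ip{\psi'}{\psi''}=\|\psi\|^2+\ip\psi{\xi'}+\ip{\psi'}{\xi''}$ and $\|\psi'\|\le\|\psi\|+\|\xi'\|$, the true value $\rho$ satisfies the inequality in \eqref{eq:consistent} when $C_1$ is large enough. A union bound over $s$ and $h$ gives failure probability at most $8\Lambda2^be^{-\beta}\le8\Lambda T^{-3}$.

Outside this event we have $\hat\rho\le\rho$. Since $e_h$ is increasing, also $\rho^2-\hat\rho^2\le2e_h(\rho)$ for every $h\in H$. If $\rho\le\Delta$, we are done. Otherwise let $h$ be the least element of $H$ that is at least $\beta\rho^2/\Delta^2$, or $h=q$ if there is none. Then $h\le2\beta\rho^2/\Delta^2$, and either $h=q$ or $\sqrt{\beta/h}\le\Delta/\rho$. Hence $e_h(\rho)\le5C_1\Delta\rho$, and
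\[
\rho-\hat\rho\le(\rho^2-\hat\rho^2)/\rho\le10C_1\Delta.\qedhere
\]
\end{proof}

\textbf{Sentinel Strategy.} With $\tilde\theta=\mathrm{Fit}(\cG^\parallel,nJ,\Delta)$, the sentinel of a cluster is the plug-in version of \eqref{eq:value}:
\begin{equation}\label{eq:sentinel}
U(s)=\max_{z\in\mathcal Z_s}\big\{\ip{\tilde\theta}{x(s,z)}+\omega_s(z)\hat\rho_s\big\}.
\end{equation}
On the events of Lemmas~\ref{lem:fit} and~\ref{lem:norm}, the bound $\omega_s\le1$ gives
\begin{equation}\label{eq:accurate}
|U(s)-\mathrm{val}(s)|\le C\Delta\qquad\text{for all }s\in\mathcal S.
\end{equation}
STC commits to the cluster with the largest sentinel.

\begin{algorithm}[ht]
\caption{Sentinel-then-Commit (STC)}\label{alg:stc}
\textbf{Input:} $\cA$, $T$, and the parameters in \eqref{eq:param}
\begin{algorithmic}[1]
\STATE Run $\mathrm{Eliminate}(\cA,J)$ and form $W$, $\mathcal S$ and $\cG^\parallel$
\STATE $\tilde\theta\gets\mathrm{Fit}(\cG^\parallel,nJ,\Delta)$
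\STATE Compute $\hat\rho_s$ for all $s\in\mathcal S$ by shared norm estimation
\STATE $\hat s\gets\argmax_{s\in\mathcal S}U(s)$, with $U$ as in \eqref{eq:sentinel}
\STATE Run $\mathrm{Eliminate}(\cC_{\hat s},T)$ until the horizon ends
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
\subsection{Regret Analysis}
\begin{theorem}\label{thm:main}
Let $l\ge n\ge n_0$ and $T\ge d^3$, and let $\cX$ be $\cA$ or its convex hull. Then
\begin{align}
c\,\Lambda^{-1/2}\,l\sqrt T\ \le\ R^{\rm iid}_T(\cX)\ \le\ R^{\rm sto}_T(\cX)\ &\le\ C\Lambda^2\big(l+(nl)^{3/4}\big)\sqrt T,\label{eq:sto}\\
c\,\Lambda^{-1}\,l\sqrt{nT}\ \le\ R^{\rm adv}_T(\cX)\ &\le\ C\Lambda^{1/2}\,l\sqrt{nT}.\label{eq:adv}
\end{align}
In particular, for $l=n^3$ we have $d=\Theta(n^4)$ and
\[
R^{\rm iid}_T(\cX),\ R^{\rm sto}_T(\cX)=\widetilde\Theta\big(d^{3/4}\sqrt T\big),\qquad
R^{\rm adv}_T(\cX)=\widetilde\Theta\big(d^{7/8}\sqrt T\big).
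\]
\end{theorem}

For $l=n^3$, the ratio of adversarial to stochastic regret is at least $c\,d^{1/8}/\ln^3T$. The action set does not depend on $T$, and padding with zero coordinates gives an example in every large dimension.

Two consequences follow. First, i.i.d.\ constructions cannot give tight adversarial lower bounds on all action sets. Second, no general reduction turns a stochastic linear bandit algorithm into an adversarial one on the same set with only a polylogarithmic loss. This is consistent with \citet{foster2022}, whose upper bound also depends on the logarithm of the number of actions. That quantity is polynomial in $d$ for a fine net of $\cA$, and the theorem shows that a real gap can lie within it even for a convex model class.

We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\subsection{Proof of the Upper Bounds}\label{sec:upper}
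\textbf{Stochastic model.} STC calls $\mathrm{Fit}$ at most $J+1+T$ times. So the events of Lemmas~\ref{lem:fit} and~\ref{lem:norm} all hold except with probability $O(T^{-2})$, and their failure contributes $O(1)$ to the regret. Assume that they hold.

By Lemma~\ref{lem:elim}, line 1 incurs regret at most $Cdl\Lambda/\alpha+8d^2$. Afterwards $\cG$ contains an optimal arm, and every arm of $\cG$ has gap at most $4\alpha$. By Lemmas~\ref{lem:fit} and~\ref{lem:norm}, lines 2 and 3 make at most $C(\Lambda^2dn/\Delta^2+\Lambda d^2)$ pulls, all in $\cG$.

Since $\max_s\mathrm{val}(s)$ is the optimal reward, \eqref{eq:accurate} shows that the best arm of $\cC_{\hat s}$ has gap at most $C\Delta$. Apply Lemma~\ref{lem:elim} to line 5 with $D=l+1$. For every $j\ge0$, the regret of that line relative to the best arm of $\cC_{\hat s}$ is at most $Cl^2\Lambda2^j+4\cdot2^{-j}T$. Choosing $2^j$ within a factor of two of $\sqrt T/l$ bounds this by $C\Lambda l\sqrt T$. Altogether,
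\[
\mathrm{Regret}(T)\le C\Lambda^2\Big(\frac{dl}{\alpha}+\frac{\alpha dn}{\Delta^2}+d^2+\Delta T+l\sqrt T\Big).
\]
By \eqref{eq:param}, the first two terms both equal $d\sqrt{nl}/\Delta\le3(nl)^{3/4}\sqrt T$, and $\Delta T=(nl)^{3/4}\sqrt T$. Finally $d^2\le\sqrt{dT}\le l\sqrt{3T}$. This proves the upper bound in \eqref{eq:sto}.

\textbf{Adversarial model.} On any set of $K$ arms in $\R^d$ with rewards in $[-1,1]$, exponential weights with John's exploration has regret $O(\sqrt{dT\ln K})$ \citep{bubeck2012}. Run it on the arms $x(s,z)$ with $z$ in a $(1/T)$-net of $\mathbb B_l$, so that $K\le2^b(3T)^l$. Comparing $z$ with $-z$ in \eqref{eq:reward} shows that admissibility implies $\|Mu_s\|\le1$. Restricting to the net therefore costs at most $1$ in total. Since $d\ln K\le Cnl^2\Lambda$, the upper bound in \eqref{eq:adv} follows. \qed

\subsection{Proof of the Lower Bounds}\label{sec:lower}
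The adversary keeps the matrix $M$ fixed and divides time into $m$ windows, each too short for learning a new cluster. At the start of a window, Lemma~\ref{lem:code} shows that the learner has useful knowledge of fewer than $n$ clusters. The adversary then penalizes all labels that disagree with a fresh random block. This is likely to hit all of those clusters, whichever they are.

We first bound the speed of learning, using the usual Gaussian posterior update.

\begin{lemma}\label{lem:slow}
Let $g\sim N(0,\sigma^2I)$, let $\eta_t$ be i.i.d.\ $N(0,\nu^2)$, and let $\zeta$ be a further random variable, all independent. Suppose $o_t=\ip g{a_t}+\eta_t$, where $\|a_t\|\le1$ and $a_t$ is determined by $\zeta,o_1,\dots,o_{t-1}$. Then $\mu_t=\E[g\mid\zeta,o_1,\dots,o_t]$ is a function of $(a_j,o_j)_{j\le t}$, and
\[
\E\|\mu_t-\mu_{t'}\|^2\le(t-t')\,\sigma^4/\nu^2\qquad(0\le t'\le t).
\]
\end{lemma}
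\begin{proof}
The posterior is Gaussian with covariance $\Sigma_t=(\sigma^{-2}I+\nu^{-2}\sum_{j\le t}a_ja_j^\top)^{-1}\preceq\sigma^2I$ and mean $\nu^{-2}\Sigma_t\sum_{j\le t}o_ja_j$. The increment
\[
\mu_t-\mu_{t-1}=\frac{o_t-\ip{\mu_{t-1}}{a_t}}{\nu^2+a_t^\top\Sigma_{t-1}a_t}\,\Sigma_{t-1}a_t
\]
has conditional mean zero. Its conditional second moment is $\|\Sigma_{t-1}a_t\|^2/(\nu^2+a_t^\top\Sigma_{t-1}a_t)\le\sigma^4/\nu^2$. Martingale increments are orthogonal, so these bounds add.
\end{proof}

Fix any learner on the convex hull of $\cA$, extended arbitrarily to rewards outside $[-1,1]$. We first use Gaussian reward vectors and make them admissible at the end.

\textbf{The oblivious adversary.} Set
\[
L=\lceil T/m\rceil,\qquad\nu=\frac1{8\sqrt\Lambda},\qquad r=\frac{\nu l}{10\sqrt L},\qquad\sigma=\frac r{\sqrt l},
\qquad\text{so that}\quad\frac{L\sigma^4}{\nu^2}=\frac{r^2}{100}.
\]
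Before the game, draw independently a matrix $M\in\R^{l\times n}$ with i.i.d.\ $N(0,\sigma^2)$ entries, a uniform label $s_*$, and i.i.d.\ $\eta_t\sim N(0,\nu^2)$. Window $i\le m$ consists of the rounds $t\le T$ with $(i-1)L<t\le iL$. For $t$ in window $i$, define $\theta_t$ by
\begin{equation}\label{eq:instance}
\ip{\theta_t}{x(s,z)}=\eta_t-25r\,\mathrm{ham}\big(s^{(i)},s_*^{(i)}\big)+\ip z{Mu_s},
\end{equation}
where $\mathrm{ham}$ is the Hamming distance. This distance is affine in $s$, so \eqref{eq:instance} has the form \eqref{eq:reward}. The sequence does not depend on the learner's actions.

The arm $x_*=x(s_*,Mu_{s_*}/\|Mu_{s_*}\|)$ is never penalized. By (F3), in every round
\begin{equation}\label{eq:comp}
\E\ip{\theta_t}{x_*}=\E\|Mu_{s_*}\|\ge\tfrac34r .
\end{equation}

\textbf{The learner's reward.} The matrix part $X_t$ of the action $x_t$ satisfies $\|X_t\|_F\le1$. Let $\zeta$ consist of $s_*$ and the learner's random seed. Given $\zeta$ and the past, the penalty of $x_t$ is known, so observing the reward is equivalent to observing $o_t=\ip M{X_t}+\eta_t$. Thus Lemma~\ref{lem:slow} applies with $g=M$.

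Fix a round $t$ in window $i$, and let $Z=\mu_{(i-1)L}$ be the posterior mean at the start of that window. Lemma~\ref{lem:slow} and $\mu_0=0$ give
\begin{equation}\label{eq:frob}
\E\|\mu_{t-1}-Z\|_F\le\frac r{10},\qquad\E\|Z\|_F\le\frac{r\sqrt m}{10}\le\frac{r\sqrt b}{10}.
\end{equation}
Since $Z$ is a conditional expectation of $M$, Jensen's inequality and (F3) give
\begin{equation}\label{eq:op}
\E\|Z\|_{\op}\le\E\|M\|_{\op}\le2r,\qquad\E\|Z\|_{\op}^2\le\E\|M\|_{\op}^2\le5r^2 .
\end{equation}
A linear function on the convex hull is maximized on $\cA$. Hence
\begin{align}
\E\big[\ip{\theta_t}{x_t}\mid\zeta,o_1,\dots,o_{t-1}\big]
&\le\max_s\Big\{\|\mu_{t-1}u_s\|-25r\,\mathrm{ham}\big(s^{(i)},s_*^{(i)}\big)\Big\}\nonumber\\
&\le\|\mu_{t-1}-Z\|_F+\big(\|Z\|_{\op}-25r\big)_++\max_{s:\,s^{(i)}=s_*^{(i)}}\|Zu_s\|.\label{eq:three}
\end{align}
The first term has expectation at most $r/10$ by \eqref{eq:frob}. The second has expectation at most $r/20$, by \eqref{eq:op} and the inequality $(a-25r)_+\le a^2/(100r)$.

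For the third term, call a label \emph{known} if $\|Zu_s\|>N(Z)$. By Lemma~\ref{lem:code}, fewer than $n$ labels are known. The matrix $Z$ is a function of $(X_j,o_j)_{j\le(i-1)L}$. These variables are determined by the seed, $M$, the noise and the first $i-1$ blocks of $s_*$. So $s_*^{(i)}$ is uniform and independent of $Z$. Given $Z$, the probability that some known label agrees with $s_*$ on block $i$ is at most $n2^{-\kappa}\le1/40$. Using \eqref{eq:frob}, \eqref{eq:op} and $b\le n/10^5$, we get
\[
\E\max_{s:\,s^{(i)}=s_*^{(i)}}\|Zu_s\|\le\E N(Z)+\frac{\E\|Z\|_{\op}}{40}
\le7\sqrt{\frac bn}\Big(\frac r{10}+2r\Big)+\frac r{20}\le\frac r{10}.
\]
Therefore \eqref{eq:three} gives $\E\ip{\theta_t}{x_t}\le r/4$ in every round. Together with \eqref{eq:comp},
\begin{equation}\label{eq:gap}
\E\sum_{t=1}^T\ip{\theta_t}{x_*-x_t}\ge\frac{rT}2 .
\end{equation}

\textbf{Making the vectors admissible.} Clip each $\eta_t$ to $[-\frac12,\frac12]$, and replace $M$ by zero if $\|M\|_{\op}>2r+\frac14$. Keep the comparator $x_*$. Since $T\ge(nl)^3$, we have $r\le\nu/(10n)$. Hence $2r+25r\kappa\le\frac14$ and $\sigma\le\nu/2$. In particular, all modified vectors are admissible.

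By (F3), the event $\mathcal E$ that anything is modified has probability at most $(2T+1)e^{-1/(8\nu^2)}\le3T^{-7}$. Outside $\mathcal E$ the two games coincide. The unmodified rewards are bounded in absolute value by $B=\max_t|\eta_t|+\frac14+\|M\|_{\op}$, and $\E(1+B)^2\le T$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:gap} changes by at most
\[
2T\,\E\big[(1+B)\mathbf 1_{\mathcal E}\big]\le2T\sqrt{3T^{-6}}\le1 .
\]
The modified sequence is independent of the learner's seed. So some fixed admissible sequence forces regret at least $rT/2-1$. Since $L\le2T/m$ and $m\ge cn/\ln n\ge cn/\Lambda$, this is at least $c\,l\sqrt{nT}/\Lambda$. The lower bound in \eqref{eq:adv} follows.

\textbf{The i.i.d.\ lower bound.} Keep $\nu$, and now set $r=\nu l/(10\sqrt T)$ and $\sigma=r/\sqrt l$. Fix a label $s_0$, draw $g\sim N(0,\sigma^2I_l)$, and let $\theta_t=(\eta_t,0,M)$ with $M=gu_{s_0}^\top$. The learner observes $\ip g{X_tu_{s_0}}+\eta_t$, where $\|X_tu_{s_0}\|\le1$. By Lemma~\ref{lem:slow}, its expected reward in any round is at most $\E\|\mu_{t-1}\|\le\sqrt T\sigma^2/\nu=r/10$. The arm $x(s_0,g/\|g\|)$ depends only on $g$ and has expected reward at least $3r/4$. So \eqref{eq:gap} holds again.

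The same modification applies, because $\|M\|_{\op}=\|g\|$ and the new $r$ is no larger than the old one. Given $g$, the modified vectors are i.i.d.\ and admissible. Some value of $g$ therefore forces regret at least $rT/2-1\ge c\,l\sqrt{T/\Lambda}$. This is the lower bound in \eqref{eq:sto}, and the proof of Theorem~\ref{thm:main} is complete. \qed

\section{Conclusion}
Linear bandits against an oblivious adversary can be polynomially harder than stochastic linear bandits on the same action set. On coded low-rank clusters, a stochastic learner can compare all clusters through their sentinels and then learn one of them. An oblivious adversary makes it pay for about $n$ clusters. For $l=n^3$, the two minimax rates are $d^{3/4}\sqrt T$ and $d^{7/8}\sqrt T$ up to logarithmic factors.

The result has limitations. We do not know whether $d^{1/8}$ is the largest possible ratio. Our bounds contain powers of $\ln T$, so they give a polynomial ratio for $d^3\le T\le\exp(d^{c})$, but not in the limit $T\to\infty$ with $d$ fixed. Finally, the codewords are random and STC enumerates the clusters. An explicit action set with an efficient stochastic algorithm remains to be found.

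\section{Use of AI Tools}
The results and text of this paper were produced by an AI system.

\end{document}
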